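# Can every deformation of three-dimensional space be computed at one fixed depth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the depth that an invertible network needs to represent a diffeomorphism of $\mathbb R^3$, when the width is unrestricted and no coordinates are added. The standard universality theorems cut a path of diffeomorphisms into short steps, so their depth grows with the target. We show that this growth is unnecessary. There is an absolute constant $N$ such that every orientation-preserving diffeomorphism of $\mathbb R^3$ is, on any compact set, exactly a composition of $N$ coupling layers, each changing one coordinate monotonically. Fixed-depth universality follows for autoregressive flows, strongly monotone networks and convex potential flows. Dimension three is the critical case, because the proof must remove arbitrarily many crossings and twists of a curve in a bounded number of steps. A no-go theorem marks the limits of the result: no uniform depth exists in the plane, and a network on $\mathbb R^3$ whose layers depend continuously on $k$ context variables can need depth of order $k$.

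## 1 Introduction

Invertible networks are compositions of simple bijections. They underlie normalizing flows, and in three dimensions they are a standard model for deformations of shapes and scenes [14, 17]. For ordinary networks, one wide hidden layer is universal. For invertible networks, width cannot overcome the restricted form of a single layer, so the basic question concerns depth:

> Is there a number of layers that suffices for every target diffeomorphism?

We start from two ideas of Furuya, Puthawala, de Hoop and Lassas [9]. First, strongly monotone maps are good building blocks for diffeomorphisms, since they remain invertible when compressed to a subspace, and any isotopy can be cut into strongly monotone steps. Second, whether a representation by invertible pieces exists can be a topological question, whose answer changes with the dimension and with continuous dependence on the target. They apply these ideas to the discretization of neural operators. Their number of factors depends on the map and on the ball where it is represented.

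To see why topology governs depth, follow the image of a straight piece of rope. In the plane, a diffeomorphism can coil it into a spiral, and each layer can unwind only a bounded angle. In space, the spiral can be lifted out of its plane, but the rope is then twisted. It may also be knotted. Twists and knots come off a rope only by passing over its ends, and the obvious procedure removes them one at a time.

We show that they can be removed simultaneously, and that this is all that a uniform depth bound requires. The answer to the question above is therefore yes in dimension three.

### 1.1 Related work

The closest result is due to Teshima et al. [21]; see also [12]. They factor a diffeomorphism, on a compact set, into finitely many affine and single-coordinate maps. The number of factors depends on the target, as it does for the near-identity factorizations in [2, 9]. A common depth for targets obeying uniform geometric bounds appears in [7]. Abdelgalil and Georgiou [1] factor diffeomorphisms of closed manifolds that are isotopic to the identity into finitely many optimal transport maps, with a uniform bound near the identity. We know of no published target-independent bound for coupling or monotone layers in $\mathbb R^3$.

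Koehler, Mehta and Risteski [13] raise the question of the depth cost of invertibility and show that three affine couplings approximate distributions. Matching a distribution does not prescribe the map. Padding the input to twice its dimension also simplifies the problem [13, 23]. Rouhvarzi and Kratsios [19] bound the number of autonomous flows needed for compactly supported targets. Autonomous flows form a conjugation-invariant class, to which the boundedness theory of [5] applies. Coupling layers do not, and most of our work goes into bounding the depth of their conjugates.

We borrow several classical devices. Displacing a support is taken from [5], and squeezing supports toward a low-dimensional set is used in [22]. We also use Dirac's belt trick [16] and a variant of bridge position for knots [20]. The planar obstruction is the familiar spiral argument; compare [8]. The conditional obstruction is related in spirit to lower bounds for products of exponentials of matrix-valued functions [18].

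### 1.2 Our contributions

1. We prove that a fixed number of coupling layers represents every orientation-preserving diffeomorphism of $\mathbb R^3$ exactly on compact sets (Theorem 2). The steps specific to dimension three are bounded-depth untwisting (Lemma 5) and unknotting (Proposition 2).
2. We deduce fixed-depth universality for several architectures, and extend the approximation statement to homeomorphisms (Corollary 2).
3. We prove width-independent lower bounds for planar and conditional networks (Theorem 1). In particular, no fixed-depth factorization in $\mathbb R^3$ can depend continuously on the target.

## 2 Definitions and notation

### 2.1 Layers and depth

Maps are $C^\infty$ unless they are only said to be continuous. We write $FG$ for $F\circ G$, and $\operatorname{supp}F$ for the closure of $\{p:F(p)\ne p\}$. Points of $\mathbb R^3$ are written $p=(x,y,z)$, and $z$ is called the *height*.

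**Definition 1 (Coupling layer).** A *coupling layer along $e_i$*, or simply a *layer*, is a diffeomorphism $s$ of $\mathbb R^d$ such that $s(p)-p\in\mathbb Re_i$ and $\partial_is_i(p)>0$ for all $p$.

The modified coordinate may depend nonlinearly on all coordinates, as in the infinite-width limit of a neural autoregressive layer. The layers along a given axis form a group.

**Definition 2 (Depth).** The depth $\ell(F)$ is the least number of layers whose composition is $F$, or $\infty$ if there is no such composition. For compact $K$, $\ell_K(F)$ is the least number of layers whose composition equals $F$ on $K$.

Clearly $\ell(FG)\le\ell(F)+\ell(G)$ and $\ell(F^{-1})=\ell(F)$. We use two further rules. Both hold because bijections that move disjoint sets of points commute.

- **(C)** If diffeomorphisms $F$ and $G$ agree on $\operatorname{supp}s$, then $FsF^{-1}=GsG^{-1}$.
- **(P)** Let $H_1,\dots,H_m$ each be a product of $n$ layers, with the same sequence of axes. If all factors of $H_i$ are supported in $U_i$, and the sets $U_i$ are disjoint, then $\ell(H_1\cdots H_m)\le n$.

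### 2.2 Strongly monotone maps and isotopies

**Definition 3 (Strongly monotone).** A map $F$ is *strongly monotone* if, for some $\alpha>0$ and all $p,p'$,
$$\langle F(p)-F(p'),p-p'\rangle\ge\alpha|p-p'|^2.$$

This holds, for instance, if $\|DF-\mathrm{Id}\|\le1/2$ everywhere. The next lemma applies the compression argument of [9, Lemma 1] to coordinate subspaces. Its near-identity case appears in [21].

**Lemma 1.** *A strongly monotone map $F:\mathbb R^3\to\mathbb R^3$ equals $s_3s_2s_1$, where $s_i$ is a layer along $e_i$ supported in $\operatorname{supp}F$. A rotation is a product of three strongly monotone maps, and an affine map with positive determinant is a product of four.*

We also need the isotopy extension theorem [10, Chapter 8] with a constraint on directions.

**Lemma 2.** *Let $X$ be a compact interval or box, and let $V\subset\mathbb R^3$ be a linear subspace. Let $\gamma_s:X\to\mathbb R^3$, $s\in[0,1]$, be a smooth family of embeddings with $\partial_s\gamma_s\in V$. Then there is a diffeomorphism $\Phi$ with $\Phi\gamma_0=\gamma_1$ and $\Phi(p)-p\in V$ for all $p$. Its support can be taken compact and inside any neighborhood of $\bigcup_s\gamma_s(X)$. If $V=\mathbb Re_i$, then $\Phi$ is a layer.*

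*Consequently, on a given compact set, every layer agrees with a compactly supported layer along the same axis, and every orientation-preserving diffeomorphism agrees with a compactly supported diffeomorphism.*

Both proofs are in Appendix A.1.

## 3 Obstructions to bounded depth and their removal

We first describe two settings in which depth cannot be bounded. We then show that a single target in $\mathbb R^3$ meets no such obstruction.

### 3.1 No-go theorem for planar and conditional networks

Informally, one layer cannot reverse the vector joining two points. A shallow network therefore moves the direction of this vector along a path with few pieces, and some families of directions cannot be reached by such paths.

**Definition 4 (Non-reversing network).** A continuous map $g$ is *non-reversing* if $g(p)-g(p')$ is never a nonpositive multiple of $p-p'$ for $p\ne p'$. A *non-reversing network of depth $n$* is a composition $A_ng_n\cdots A_1g_1A_0$ of non-reversing maps $g_j$ and invertible affine maps $A_j$.

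Coupling layers, increasing triangular maps, strongly monotone maps and invertible residual blocks [3] are all non-reversing.

**Theorem 1 (No-go theorem).**

1. *For an integer $m\ge1$, let $F_m$ rotate $p\in\mathbb R^2$ about the origin through the angle $4\pi m|p|^2$. A non-reversing network with error less than $1/4$ on the closed unit disc has depth at least $m$.*
2. *For every $k\ge2$ there is a smooth family $(F_c)_{c\in[0,1]^k}$ of compactly supported diffeomorphisms of $\mathbb R^3$ with the following property. Let $G_c$ be non-reversing networks of depth $n$ whose factors are jointly continuous in $(c,p)$. If $|G_c(p)-F_c(p)|<1$ for all $c$ and all $|p|\le5$, then $n\ge(k-5)/8$.*

The proof is in Appendix A.2. Part 1 uses winding numbers, and part 2 uses the homology of the loop space of the sphere.

### 3.2 A uniform depth bound in dimension three

**Theorem 2.** *There is an absolute constant $N$ such that $\ell_K(F)\le N$ for every orientation-preserving diffeomorphism $F$ of $\mathbb R^3$ and every compact set $K$. The layers may be taken compactly supported.*

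An orientation-reversing target needs one additional reflection. By Theorem 1, the layers cannot be selected continuously as $F$ varies.

The proof reduces the problem to straightening curves, and uses this reduction twice. The first use bounds the depth of maps that preserve height. Such maps are then used to unknot arbitrary curves, which permits the second use.

### 3.3 Reduction to the straightening of arcs

An *arc* is an embedding $\gamma:[0,1]\to\mathbb R^3$. It is *rising* if its height is nondecreasing. Put $\iota(t)=(t,0,0)$ and $I=\iota([0,1])$. We say that $L$ layers *straighten* $\gamma$ if $\Psi\gamma=\iota$ for some $\Psi$ with $\ell(\Psi)\le L$.

A layer is *$\delta$-fine* if it is a finite product of layers along one axis whose supports are compact, disjoint and of diameter at most $\delta$. Its derivatives may be arbitrarily large.

**Lemma 3 (Fine layers).** *For every compactly supported diffeomorphism $F$ there is $\delta_0>0$ such that $\ell(FsF^{-1})\le999$ for every $\delta_0$-fine layer $s$.*

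**Lemma 4 (Rising arcs).** *Four layers straighten any rising arc.*

Once an arc is straight, its neighborhood may still be twisted any number of times. The belt trick removes two full turns inside a spherical shell surrounding an end of the arc. Concentric shells are disjoint, so they can all act at once.

**Lemma 5 (Untwisting).** *There is an absolute constant $n_1$ such that every orientation-preserving diffeomorphism fixing $I$ pointwise agrees, on a neighborhood of $I$, with a product of $n_1$ layers.*

**Proposition 1.** *Let $F$ be a compactly supported diffeomorphism. Suppose that, for every rising arc $\alpha$, $L$ layers straighten $F\alpha$. Then, for every compact $K$,*
$$\ell_K(F)\le8L+8n_1+32005.$$

To prove this, we express $F$ through a conjugate $FCF^{-1}$, where $C$ pushes points along parallel tubes. Fine layers make the tubes arbitrarily thin at bounded cost. It then suffices to reproduce $F$ near one arc that runs through all the tubes. The details are in Appendix A.3.

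### 3.4 Unknotting by level-preserving maps

A diffeomorphism is *level-preserving* if it does not change the height of any point. It sends rising arcs to rising arcs, so Lemma 4 and Proposition 1 give the following.

**Corollary 1.** *Every compactly supported level-preserving diffeomorphism $\Phi$ satisfies $\ell_K(\Phi)\le n_2:=8n_1+32037$ for all compact $K$.*

**Definition 5 (Damped function).** A function $h:[0,1]\to\mathbb R$ is *damped* if there are $0=t_0<\dots<t_n=1$ and $r_0>\dots>r_n>0$ such that $h(t_j)=(-1)^jr_j$ and $h'$ vanishes only at $t_1,\dots,t_{n-1}$.

Along an arc with damped height, each monotone piece stays between the levels of the earlier turning points. It can wind around earlier strands, but cannot hook around their turning points.

**Lemma 6.** *If an arc $\gamma$ has damped height $h$, there is a compactly supported level-preserving diffeomorphism $\Phi$ with $\Phi\gamma(t)=(t,0,h(t))$.*

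A single vertical layer makes the height of a generic arc damped, however many crossings the arc has. Together with Corollary 1, this yields the last ingredient.

**Proposition 2 (Unknotting).** *Any arc in $\mathbb R^3$ is straightened by $n_2+11$ layers.*

See Appendix A.4 for both proofs.

*Proof of Theorem 2.* By Lemma 2 we may assume that $F$ is compactly supported. Apply Proposition 1 with $L=n_2+11$, as Proposition 2 allows. Finally, use Lemma 2 to cut off each layer, keeping it unchanged on the image of $K$ under the preceding layers. ∎

## 4 Consequences for approximation

**Corollary 2.** *Let $F$ be an orientation-preserving diffeomorphism of $\mathbb R^3$, and let $K$ be compact.*

1. *On $K$, $F$ is a composition of $2N$ strongly monotone Lipschitz maps. It also equals $\lambda(\mathrm{Id}+B_{2N})\cdots(\mathrm{Id}+B_1)$ there, with a scalar $\lambda>0$ and $\operatorname{Lip}(B_j)<1$.*
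2. *For every $r$, $F$ is a $C^r$ limit on $K$ of compositions of $2N$ gradients of strongly convex functions.*
3. *Let $\mathcal G$ be a class of continuous maps whose locally uniform closure contains all compactly supported layers. Then every orientation-preserving homeomorphism of $\mathbb R^3$ is a locally uniform limit of compositions of $N$ members of $\mathcal G$.*

Part 1 concerns invertible residual networks with one output scale [3], and part 2 concerns convex potential flows [11]. Part 3 applies to deep sigmoidal and sum-of-squares flows with permuted variables; see [21]. The proof is in Appendix A.5.

**Remark 1.** Theorem 2 applied to $f\times\mathrm{Id}$ shows that one padded coordinate gives bounded depth for all orientation-preserving planar diffeomorphisms $f$. By Theorem 1, this coordinate is necessary.

**Remark 2.** For $d\ge4$, arcs have no crossings in a generic projection, and a shorter form of the argument gives a bound depending only on $d$. For completeness, the changes are recorded in Appendix A.5. Since one layer suffices for $d=1$, the plane is the only Euclidean space without a uniform depth bound.

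## 5 Conclusion

One fixed depth suffices to represent all orientation-preserving diffeomorphisms of $\mathbb R^3$ on compact sets. Knots and twists do not force the depth to grow, whereas planar winding and continuous dependence on many context variables do.

The result concerns expressivity. Our constant exceeds $10^5$, and the proof gives no useful bound on the width or conditioning of the layers. The positive theorem also uses general monotone couplings and makes no claim about affine ones. We leave open the optimal constant and a matching upper bound for conditional networks.

## A Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 1.** A strongly monotone self-map of $\mathbb R^j$ is bijective by the Minty–Browder theorem. Its derivative has positive definite symmetric part, and hence positive determinant. Put
$$F^{(j)}(p)=(F_1(p),\dots,F_j(p),p_{j+1},\dots,p_3),\qquad F^{(0)}=\mathrm{Id}.$$
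When the last $3-j$ variables are frozen, the first $j$ components form a strongly monotone map. Thus $F^{(j)}$ is an orientation-preserving diffeomorphism, and it is supported in $\operatorname{supp}F$. The map $s_j=F^{(j)}(F^{(j-1)})^{-1}$ changes only coordinate $j$ and has positive Jacobian determinant, so it is a layer.

A rotation is the cube of a rotation $Q$ through an angle at most $\pi/3$, and $\langle Qv,v\rangle\ge|v|^2/2$. The claim for affine maps follows from the polar decomposition. ∎

**Proof of Lemma 2.** The map $(p,s)\mapsto(\gamma_s(p),s)$ embeds $X\times[0,1]$ in $\mathbb R^4$. Extend the $V$-valued function $\partial_s\gamma_s$ from its image to a smooth $V$-valued function, and cut it off in the prescribed neighborhood. Let $\Phi$ be the time-one map of this time-dependent field. It has the stated properties and preserves orientation, so it is a layer when $V=\mathbb Re_i$.

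For a layer $g$, apply this to $(1-s)\mathrm{Id}+sg$ on a large box. For an orientation-preserving $F$, use the path
$$p\mapsto s^{-1}(F(sp)-F(0))+sF(0)$$
from [9], which joins $DF(0)$ smoothly to $F$. Precede it by a path from $\mathrm{Id}$ to $DF(0)$ in $GL^+(3)$. ∎

### A.2 Proof of Theorem 1

Conjugation by an invertible affine map preserves the non-reversing property. We may therefore write the network as $G=g_n\cdots g_1A$, retaining continuity in $c$.

*Part 1.* For $r\in[1/2,1]$, follow the direction from the image of $0$ to the image of $(r,0)$. After $A$, this direction is independent of $r$. Each $g_j$ turns it through an angle in $(-\pi,\pi)$ that depends continuously on $r$. The final direction makes an angle less than $\pi/2$ with $F_m(r,0)$, because the error in the difference vector is less than $1/2\le r$.

The argument of $F_m(r,0)$ increases by $3\pi m$ over the interval. Hence $3\pi m<2\pi n+\pi$, which gives $n\ge m$.

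*Part 2.* Fix a unit vector $e$, and let $\Omega S^2$ be the space of loops based at $e$. By [4], $H_*(\Omega S^2;\mathbb Z)$, with the product induced by concatenation, is a polynomial ring on a class of degree one. Let $m=k-1$. Concatenating $m$ copies of a circle of loops representing this class gives a map from the torus,
$$\omega:\mathbb T^m\to\Omega S^2,\qquad\omega_*[\mathbb T^m]\ne0.$$
After a homotopy, $w(\xi,t)=\omega(\xi)(t)$ is smooth and equals $e$ for $t$ near $0$ and $1$.

The manifold $\mathbb T^m\times[0,1]$ embeds in $(0,1)^{m+1}$, as one sees by repeatedly revolving an annulus. Extend $w$ by $e$ to the whole cube. Since the cube is contractible, there is a smooth map $c\mapsto R_c\in SO(3)$ with $R_ce=w(c)$ and $R_0=\mathrm{Id}$. Choose $\beta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$F_c(p)=R_{\beta(|p|)c}\,p.$$

Follow the two pairs $(e,-e)$ and $(5e,3e)$ through $G_c$. After $A$, their difference vectors have the same direction $u_0$. Let $u_j$ and $u_j'$ be their respective directions after $g_j$. In the sequence
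$$e,\ u_n',\dots,u_1',\ u_0,\ u_1,\dots,u_n,\ w(c),$$
no consecutive terms are antipodal. At the two ends, this follows from the error bound. Joining consecutive terms by shortest geodesics gives a path $P_c$ from $e$ to $w(c)$, depending continuously on $c$.

Consider the loops
$$P_{(\xi,0)}^{-1}*P_{(\xi,t)}*\omega(\xi)|_{[t,1]},\qquad0\le t\le1.$$
They show that $\omega$ is homotopic to $\xi\mapsto P_{(\xi,0)}^{-1}*P_{(\xi,1)}$. This last loop is determined continuously by $2(2n+1)$ vertices. Thus $\omega$ factors, up to homotopy, through an open subset of $(S^2)^{4n+2}$. Such a manifold has no homology above degree $8n+4$, so $k-1\le8n+4$. ∎

### A.3 Proofs from Section 3.3

**Proof of Lemma 3.** Let $H=F^{-1}$, and let $A_c$ be its affine Taylor polynomial at $c$. Then $A_c^{-1}H=\mathrm{Id}+E_c$, where, uniformly in $c$,
$$|E_c(p)|\le C|p-c|^2,\qquad\|DE_c(p)\|\le C|p-c|.$$
Cutting off $E_c$ at scale $\rho$ gives a function whose derivative is $O(\rho)$. So, for small $\rho$, $H$ agrees on every cube $Q_c=c+[-\rho,\rho]^3$ with a product of five strongly monotone maps. By Lemmas 1 and 2, it agrees there with a product $P_c$ of $15$ compactly supported layers. Their sequence of axes does not depend on $c$.

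Choose $\delta_0$ with $\operatorname{Lip}(F)\delta_0\le\rho/2$, and let $s=\prod_i s_i$ be $\delta_0$-fine. For each $i$, choose $c(i)\in\rho\mathbb Z^3$ with $F(\operatorname{supp}s_i)\subset Q_{c(i)}$. Sort the commuting maps $s_i$ into $27$ classes according to $c(i)/\rho$ modulo $3$. It suffices to bound the depth of the conjugate of one class by $37$.

For the finitely many centers in one class, the open cubes $c+(-3\rho/2,3\rho/2)^3$ are disjoint. Let $m_c$ be the homothety with center $c$ and ratio $\varepsilon$. For small $\varepsilon$, all $15$ factors of $m_cP_cm_c^{-1}$ are supported in $Q_c$. By Lemma 2 and (P), shrinking one coordinate at a time gives a product $Z$ of three layers with $Z=m_c$ on each $Q_c$. Define
$$G=\Big(\prod_c m_cP_cm_c^{-1}\Big)Z.$$
Then $\ell(G)\le18$ by (P), and $G=m_cH$ on $Q_c$. Hence $GF=m_{c(i)}$ on $\operatorname{supp}s_i$, and (C) gives
$$GFs_iF^{-1}G^{-1}=m_{c(i)}s_im_{c(i)}^{-1}.$$
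These maps are layers along a common axis, so their product is one layer. The conjugate of the class by $F$ therefore has depth at most $18+1+18$. ∎

**Proof of Lemma 4.** Write the arc as $(x(t),y(t),z(t))$. Interpolate linearly from $z(t)$ to $t$. At every positive interpolation time the height has positive derivative, so all these curves are embeddings. Next interpolate $x(t)$ to $t$, then $y(t)$ to $0$, and finally the height to $0$. Throughout each of these three stages, some coordinate equals $t$. Lemma 2 realizes each of the four stages by one layer. ∎

**Proof of Lemma 5.** Write $R_v(\theta)$ for the rotation through $\theta$ about the unit vector $v$, and $\operatorname{Rot}(\theta)$ for the planar rotation.

*Step 1: one shell.* Let $\varphi$ be nondecreasing, equal to $0$ on $[0,5/4]$ and to $2\pi$ on $[7/4,\infty)$. Let $v(s)$ be a path of unit vectors from $-e_1$ to $e_1$. The maps
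$$D_s(p)=R_{e_1}(\varphi(|p|))\,R_{v(s)}(\varphi(|p|))\,p$$
are diffeomorphisms supported in the shell $1<|p|<2$. They satisfy $D_0=\mathrm{Id}$ and $D_1(p)=R_{e_1}(2\varphi(|p|))p$.

For a sufficiently fine partition of $[0,1]$, all maps $D_{s_{j+1}}D_{s_j}^{-1}$ are strongly monotone. By Lemma 1, $D_1$ is a product of some number $n_0$ of layers supported in the shell. Since $D_1$ is one fixed map, $n_0$ is an absolute constant.

*Step 2: many shells.* The rescaled maps $W_k(p)=2^kD_1(2^{-k}p)$ have factors supported in disjoint shells. For any $\epsilon_0,\dots,\epsilon_{n-1}\in\{0,\pm1\}$, rule (P), applied once for each sign, gives
$$\ell(W)\le2n_0,\qquad W=\prod_kW_k^{\epsilon_k}.$$
Here $W(p)=R_{e_1}(\Theta(|p|))p$, where $\Theta(2^k)=4\pi\sum_{j<k}\epsilon_j$ and $\Theta$ is monotone on each interval $[2^k,2^{k+1}]$.

*Step 3: arbitrary twists.* Given a smooth $\theta:[0,1]\to\mathbb R$, we construct a map $T$ fixing $I$ pointwise such that
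$$DT(x,0,0)=\operatorname{diag}(1,\operatorname{Rot}\theta(x)),\qquad\ell(T)\le2n_0+18.$$
We may assume $|\theta(0)|\le\pi$. Choose $n$ so that $\theta$ oscillates by at most $\pi$ on each interval $[k/n,(k+1)/n]$. Let $m_k$ be an integer nearest to $\theta(k/n)/(4\pi)$. Then $m_0=0$, and $\epsilon_k=m_{k+1}-m_k$ lies in $\{0,\pm1\}$. Take the corresponding $W$.

Let $E$ be a layer that acts on $x$ alone and sends $x$ to $2^{nx}$ for $x\in[0,1]$. Then $E^{-1}WE$ fixes $I$ pointwise, with derivative $\operatorname{diag}(1,\operatorname{Rot}\Theta(2^{nx}))$.

For $x\in[k/n,(k+1)/n]$, both $4\pi m_k$ and $4\pi m_{k+1}$ lie within $3\pi$ of $\theta(x)$. Therefore
$$\psi(x)=\tfrac18\big(\theta(x)-\Theta(2^{nx})\big)$$
extends to a smooth function $\mathbb R\to(-\pi/2,\pi/2)$. Rotation of $(y,z)$ through $\psi(x)$ is the composition of the two successive layers
$$y\mapsto y\cos\psi-z\sin\psi,\qquad z\mapsto(z+y\sin\psi)/\cos\psi.$$
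Let $T$ be $E^{-1}WE$ followed by eight such rotations.

*Step 4: the general case.* Let $G$ preserve orientation and fix $I$ pointwise. Write points as $(x,b)$ with $b\in\mathbb R^2$. Along $I$, the QR decomposition gives
$$DG(x,0)=\begin{pmatrix}1&u(x)^{\mathsf T}\\0&\operatorname{Rot}(\theta(x))U(x)\end{pmatrix},$$
with $u,\theta,U$ smooth and $U$ upper triangular with positive diagonal. Extend $U$ to $\mathbb R$ with these properties, and extend $u$ with compact support.

The map $\widetilde U(x,b)=(x,U(x)b)$ is a product of two layers. The map $V(x,b)=(x+\kappa(b)\,u(x)\cdot b,\ b)$ is a layer if $\kappa$ is a cutoff equal to $1$ near $0$ and with sufficiently small support. The product $M=T\widetilde UV$ has the same values and derivative as $G$ along $I$.

It follows that $M^{-1}G-\mathrm{Id}$ is $O(\operatorname{dist}(p,I)^2)$, with derivative $O(\operatorname{dist}(p,I))$. Cutting it off at distance $\varepsilon$ from $I$ gives a function with derivative $O(\varepsilon)$. So $M^{-1}G$ agrees near $I$ with a strongly monotone map, which costs three more layers. We may take $n_1=2n_0+24$. ∎

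**Proof of Proposition 1.** Choose $R$ with $K\cup\operatorname{supp}F\subset(-R,R)^3$. Take $\delta_0$ from Lemma 3, and fix $0<\delta\le\min(R,\delta_0/4)$. Write points as $(x,a)$ with $a=(y,z)$, and let $\Lambda=\delta\mathbb Z^2\cap[-2R,2R]^2$.

*Step 1: displacement.* Choose $u\ge0$, equal to $2R$ on $[-R,R]$ and supported in $(-2R,2R)$. Choose $\chi\ge0$, equal to $1$ on $[-\delta/2,\delta/2]^2$ and supported in $B=[-3\delta/4,3\delta/4]^2$. Let $C$ be the time-one map of the field
$$u(x)\sum_{c\in\Lambda}\chi(a-c)\,e_1.$$
It is a layer and sends $K$ into $\{x\ge R\}$, where $F$ is the identity. Therefore
$$F=(FC^{-1}F^{-1})\,C\quad\text{on }K.\tag{1}$$

Split $\Lambda$ into four classes according to $c/\delta$ modulo $2$. The corresponding fields commute, so $C=C_1C_2C_3C_4$. Fix one class $\Lambda_j$. It is a rectangular array with spacing $2\delta$, and $C_j$ is supported in the disjoint tubes
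$$T_c=[-2R,2R]\times(c+B),\qquad c\in\Lambda_j.$$

*Step 2: thinning the tubes.* Choose $\widetilde\chi$ equal to $1$ on $B$ and supported in $(-\delta,\delta)^2$. For $c=(c_y,c_z)$, put
$$Y=-\sum_{c\in\Lambda_j}\widetilde\chi(a-c)(y-c_y)e_2,\qquad Z=-\sum_{c\in\Lambda_j}\widetilde\chi(a-c)(z-c_z)e_3.$$
Take a finite partition of unity on $[-2R,2R]$ subordinate to the intervals $((i-1)\delta,(i+1)\delta)$. Let $k_0(x)$ and $k_1(x)$ be the sums over even and odd $i$.

For $0<\eta<1$, let $S$ be the product of the time-$\log(1/\eta)$ maps of $k_0Y$, $k_1Y$, $k_0Z$ and $k_1Z$. Each factor is a $\delta_0$-fine layer. Hence, for every $\eta$,
$$\ell(FSF^{-1})\le4\cdot999.\tag{2}$$
On $T_c$ we have $S(x,c+b)=(x,c+\eta b)$. Thus $C_j'=SC_jS^{-1}$ is a layer along $e_1$, supported in the thin tubes $[-2R,2R]\times(c+\eta B)$.

*Step 3: one arc through all tubes.* List $\Lambda_j$ as $c_1,\dots,c_m$, row by row in increasing height, reversing direction in alternate rows. The polygon through these points is simple. Let $a(t)$ be a smooth path that equals $c_i$ for $|t-i\pi|\le\pi/3$ and traverses the edges of the polygon with nonzero speed in between. Set
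$$\alpha(t)=(3R\sin t,\ a(t)),\qquad2\pi/3\le t\le m\pi+\pi/3.$$
On each interval where $a$ is constant, $\sin t$ has nonzero derivative. So $\alpha$ is an embedding and, after reparametrization, a rising arc. Since $3\sin(\pi/3)>2$, it contains the axis of every tube.

Lemma 4 and the hypothesis give $\Psi_0\alpha=\iota=\Psi_1F\alpha$, with $\ell(\Psi_0)\le4$ and $\ell(\Psi_1)\le L$. The map $\Psi_1F\Psi_0^{-1}$ fixes $I$ pointwise. By Lemma 5, $F$ therefore agrees on a neighborhood of the arc with a map $G$ of depth at most $L+n_1+4$.

Now choose $\eta$ so small that this neighborhood contains $\operatorname{supp}C_j'$. By (C),
$$FC_jF^{-1}=(FS^{-1}F^{-1})(GC_j'G^{-1})(FSF^{-1}).$$
By (2), this map has depth at most $7992+2(L+n_1+4)+1$. Summing over the four classes and using (1) proves the bound. ∎

### A.4 Proofs from Section 3.4

**Proof of Lemma 6.** Write $\gamma=(q,h)$ with $q$ taking values in $\mathbb R^2$. Put $q^*(t)=(t,0)$ and $\gamma^*=(q^*,h)$. Call $b\in(0,1]$ *good* if some compactly supported level-preserving diffeomorphism carries $\gamma$ to $\gamma^*$ on $[0,b]$.

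By Lemma 2, $b$ is good if the two restrictions to $[0,b]$ are joined by a smooth family of embeddings with height $h$. Whenever $b$ is good, we may replace $\gamma$ by its image and assume $\gamma=\gamma^*$ on $[0,b]$. The following three claims show, in finitely many steps, that $1$ is good.

*(i) Every $b<t_1$ is good.* Since $h'\ne0$ on $[0,b]$, linear interpolation from $q$ to $q^*$ gives embeddings.

*(ii) If $b<1$ is good, so is some larger parameter.* The first coordinate of $\gamma$ equals $t$ on $[0,b]$, so it has positive derivative on a slightly longer interval. Linear interpolation again gives embeddings there.

*(iii) If $b\in(t_j,t_{j+1})$ is good, so is $t_{j+1}$.* Choose $a\in(t_j,b)$, and let $J=[a,t_{j+1}]$. For $t\in J$ we have $|h(t)|<r_j$. Each of the first $j$ monotone pieces of $\gamma^*$ therefore crosses the level $h(t)$ exactly once, transversally. Let $P_t\subset\mathbb R^2$ be the set of these $j$ distinct horizontal positions. They vary smoothly with $t$. The remaining part $\gamma^*((t_j,a))$ does not meet this level.

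Consequently, a smooth curve $(\widetilde q,h)$ on $[0,t_{j+1}]$, with $\widetilde q=q^*$ on $[0,a]$, is an embedding provided that
$$\widetilde q(t)\notin P_t\quad(t\in J),\qquad\widetilde q\,'(t_{j+1})\ne0.\tag{3}$$
Both $q$ and $q^*$ satisfy the first condition.

By isotopy extension for finite sets, there is a smooth family of planar diffeomorphisms $\psi_t$, $t\in J$, with $\psi_t(P_a)=P_t$. Choose a smooth map $\lambda:J\to[a,b]$ equal to the identity near $a$. For $\widetilde q\in\{q,q^*\}$, consider on $J$ the curves
$$t\mapsto\psi_t\psi_\tau^{-1}\big(\widetilde q(\tau)\big),\qquad\tau=(1-s)t+s\lambda(t),\quad0\le s\le1.$$
They avoid $P_t$ and equal $q^*$ near $a$, so they extend by $q^*$ to $[0,a]$. At $s=0$ they equal $\widetilde q$. At $s=1$ the two choices of $\widetilde q$ give the same curve, since $q=q^*$ on $[a,b]$. Concatenating and reparametrizing in $s$ gives a smooth family $q_s$ from $q$ to $q^*$ that satisfies the first condition in (3).

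For the second condition, choose $\kappa$ vanishing on $[0,b]$ with $\kappa'(t_{j+1})=1$, and replace $q_s$ by $q_s+s(1-s)\kappa v$. Take $v\in\mathbb R^2$ small and outside the null set
$$\Big\{-\frac{q_s'(t_{j+1})}{s(1-s)}:0<s<1\Big\}.$$
The first condition persists by compactness, and the second now holds for $0<s<1$. At $s=0$ and $s=1$ the curves are the original embeddings. This proves (iii). ∎

**Proof of Proposition 2.** By Sard's theorem, almost every line through the origin has the following properties. It is parallel to no tangent of $\gamma$ and to no chord through an endpoint, and both its unit vectors are regular values of the chord map
$$(t,t')\mapsto\frac{\gamma(t)-\gamma(t')}{|\gamma(t)-\gamma(t')|}.$$
Their preimages are then compact and discrete, and hence finite. Rotate such a line to the vertical, using nine layers by Lemma 1. Now $\gamma=(q,g)$, where $q$ is an immersion. All parameters involved in self-intersections of $q$ belong to a finite set $0<\tau_1<\dots<\tau_n<1$, which we take to be nonempty.

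Choose parameters and amplitudes with
$$0=t_0<\tau_1<t_1<\dots<\tau_n<t_n=1,\qquad r_0>\dots>r_n>\max|g|.$$
Each value $g(\tau_j)$ lies strictly between $(-1)^{j-1}r_{j-1}$ and $(-1)^jr_j$. So there is a damped function $h$ with these turning points and amplitudes that satisfies $h(\tau_j)=g(\tau_j)$ for all $j$.

The curves $(q,(1-s)g+sh)$ are immersions because $q$ is one. They are injective because the heights at all crossings stay fixed. By Lemma 2, one layer carries $\gamma$ to $(q,h)$.

By Lemma 6 and Corollary 1, $n_2$ further layers carry this arc to $(t,0,h(t))$. Extend $h$ smoothly to $\mathbb R$ and apply the layer $z\mapsto z-h(x)$. The total is $9+1+n_2+1$. ∎

### A.5 Proofs from Section 4

**Proof of Corollary 2.** By symmetry, consider a compactly supported layer $s(x,a)=(f(x,a),a)$. Then $\partial_xf\ge m>0$ and $|\nabla_af|\le C$ for some constants $m,C$. Let $\Delta=\operatorname{diag}(1,\mu,\mu)$.

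For part 1, the quadratic form of $D(\Delta s)$ at $(\xi,\zeta)$ is at least
$$\frac m2\xi^2+\Big(\mu-\frac{C^2}{2m}\Big)|\zeta|^2.$$
For large $\mu$, $s=\Delta^{-1}(\Delta s)$ is thus a product of two strongly monotone Lipschitz maps. If such a map $H$ has monotonicity constant $\alpha$ and Lipschitz constant $L$, then
$$\operatorname{Lip}(\alpha L^{-2}H-\mathrm{Id})\le\sqrt{1-\alpha^2/L^2}<1.$$
So $H$ is a positive multiple of a residual block. The scalars can be collected at the output, since conjugation by a scalar preserves Lipschitz constants.

For part 2, we use an anisotropic limit like the one in [6]. The function
$$\Phi_\mu(x,a)=\int_0^xf(\xi,a)\,d\xi+\frac\mu2|a|^2$$
is strongly convex for large $\mu$, because its first term has bounded Hessian and $\partial_x^2\Phi_\mu\ge m$. Moreover, $\Delta^{-1}\nabla\Phi_\mu\to s$ with all derivatives as $\mu\to\infty$. The map $\Delta^{-1}$ is itself the gradient of a strongly convex quadratic.

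For part 3, every homeomorphism of $\mathbb R^3$ is a locally uniform limit of diffeomorphisms [15], and sufficiently close approximants have the same orientation. Apply Theorem 2 to an approximant and then approximate each layer. Composition of continuous maps of $\mathbb R^3$ respects locally uniform limits. ∎

**Proof of Remark 2.** Let $d\ge4$, and call the last coordinate the height. Lemma 1 then gives $d$ layers, Lemma 3 uses $3^d$ classes, and Lemma 4 uses $d+1$ layers. Proposition 1 uses $2^{d-1}$ classes of tubes and $2(d-1)$ thinning layers, with $2\sqrt d\,\delta\le\delta_0$. These proofs are otherwise unchanged.

Lemma 6 is not needed. A generic projection of an arc to $\mathbb R^{d-1}$ is an embedding, so after a rotation one layer makes the arc rising.

In Lemma 5, the rotational factor is now a path in $SO(m)$ with $m=d-1$. By Sard's theorem, after a constant rotation the last two entries of its first column never vanish together. Successive rotations in the coordinate planes $(m-1,m),\dots,(1,2)$, through smooth angles, then carry that column to $e_1$. By induction on $m$, the path is a product of boundedly many coordinate-plane rotations with smooth angles. Step 3 of Lemma 5 realizes each of them, acting on $x$ and the two coordinates concerned. Step 4 then applies as before. ∎
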